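# Vector variational principles for level-closed multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a multifunction from a complete metric space $X$ to a metrizable topological vector space ordered by a closed pointed convex cone $K$. Suppose that $\Gamma$ is level-closed and quasi bounded, and that each value is dominated by its minimal points. Tammer and Zălinescu proved Ekeland's principle for such $\Gamma$ when the sets of minimal points are compact. They suspected that this hypothesis, absent from a theorem of Bao and Mordukhovich, cannot be omitted. We determine when it can.

For closed minimal sets, the principle holds with an arbitrarily small loss in one constant if and only if $X$ is scattered or every quasi bounded decreasing sequence converges. In all other cases some such $\Gamma$, with closed graph, has no Ekeland point at all. We also characterize the cones for which no loss occurs, for one perturbation direction and all $X$; in normed spaces they are the locally compact ones. Finally, for complete image spaces in which quasi bounded decreasing sequences converge, such as $L^p$ with $0\le p<\infty$, we obtain a minimal point theorem for a class of set-valued metrics, with an arbitrarily small error in the starting point. It uses no linear functional.

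**Key words.** Ekeland's variational principle, minimal points in product spaces, level-closed multifunction, domination property, scattered space

**Mathematics subject classification.** 49J53, 90C48, 46A40

## 1 Introduction

Ekeland's variational principle (EVP) [5] requires of a real function only lower semicontinuity and boundedness from below. Its versions for multifunctions $\Gamma:X\rightrightarrows Y$ are usually minimal point theorems in $X\times Y$ (see [6], [8], [13]), and they require more.

The natural counterpart of lower semicontinuity is closedness of the level sets. If $x_n\to x$ and $y_n\in\Gamma(x_n)$ decreases, this gives for each $n$ a point of $\Gamma(x)$ below $y_n$, but not one point below all the $y_n$. Such a point is therefore postulated, as in conditions (H1) and (H2) of [13] and the limiting monotonicity condition of [2]. Alternatively, one assumes that the sets $\Gamma(x)+K$ are closed, as in [7].

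A principle without these hypotheses was stated by Bao and Mordukhovich [1, Th. 1], who assume instead that each value is dominated by its minimal points. Tammer and Zălinescu [13, Cor. 6] proved it for compact minimal sets and remarked, without a counterexample, that this extra hypothesis appears to be needed.

We settle the question for all closed pointed convex cones in metrizable spaces. For closed minimal sets, three behaviours occur among Banach lattices:

- In finite dimensions the principle is true.
- In spaces such as $\ell^2$ or $L^1$ it is false, but becomes true after an arbitrarily small loss in one constant.
- In spaces such as $c_0$ or $C[0,1]$ there may be no Ekeland point at all, unless the domain is scattered.

The positive results are in Sections 2 and 3, and the main construction is in Section 4. The resulting characterizations are Theorems 7 and 8. Section 6 treats the corresponding Weierstrass theorem.

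Throughout, $(X,d)$ is a nonempty complete metric space, and $Y$ is a real metrizable topological vector space, possibly not locally convex, with F-norm $\|\cdot\|$. The cone $K\ne\{0\}$ is closed, convex and pointed, and $y\le y'$ means $y'-y\in K$. We write $\operatorname{Min}E$ for the set of minimal points of $E\subset Y$. The space $X$ is *scattered* if each nonempty subset has an isolated point.

A set $E\subset Y$ is *quasi bounded* if $E\subset B+K$ with $B$ bounded. For such a set,

$$y_n\in E,\quad t_n\to+\infty,\quad u_n\to u,\quad y_n+t_nu_n\le y\quad\Longrightarrow\quad u\in-K. \tag{1}$$

Indeed, $u_n\le (y-b_n)/t_n$ with $b_n\in B$.

For $\Gamma:X\rightrightarrows Y$ put $L(b):=\{x\mid b\in\Gamma(x)+K\}$, and consider the conditions:

- **(A1)** $\Gamma$ is *level-closed*, that is, $L(b)$ is closed for every $b\in Y$;
- **(A2)** $\operatorname{Im}\Gamma$ is quasi bounded;
- **(A3)** $\Gamma(x)\subset\operatorname{Min}\Gamma(x)+K$ for every $x$;
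- **(A4)** $\operatorname{Min}\Gamma(x)$ is closed for every $x$.

Two properties of the cone will be decisive:

- **(R)** every quasi bounded decreasing sequence converges;
- **(C)** every quasi bounded sequence in $-K$ has a convergent subsequence.

All cluster points of a decreasing sequence coincide, because $K$ is closed and pointed. Hence a divergent decreasing sequence has a subsequence without cluster points, and (C) implies (R). By (1), a half-line satisfies (R). By monotone convergence, so does the positive cone of $L^p[0,1]$ for $0\le p<\infty$.

A *perturbation set* is a nonempty $H\subset K$ with $H+K$ convex and $0\notin\operatorname{cl}(H+K)$; for instance $H=\{k\}$ with $k\in K\setminus\{0\}$. As in [13], let

$$(x',y')\preceq_H(x,y)\iff y\in y'+d(x,x')H+K.$$

We call $\bar p\in\operatorname{gph}\Gamma$ an *Ekeland point* if $q\in\operatorname{gph}\Gamma$ and $q\preceq_H\bar p$ imply $q=\bar p$.

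The *exact principle* holds for $\Gamma$ if for every $p_0\in\operatorname{gph}\Gamma$ there is an Ekeland point $\bar p\preceq_Hp_0$. The *relaxed principle* holds if for every $p_0\in\operatorname{gph}\Gamma$ and $\theta\in(0,1)$ there is an Ekeland point $\bar p\preceq_{\theta H}p_0$. In both cases Ekeland points are taken with respect to $H$.

## 2 Minimal points in product spaces

Fix a perturbation set $H$ and put $A:=\operatorname{gph}\Gamma$. Let $C_t:=t(H+K)$ for $t>0$ and $C_t:=K$ for $t\le0$. Since $H\subset K$ and $H+K$ is convex,

$$C_t\subset C_s\quad(s\le t),\qquad C_s+C_t\subset C_{s+t}\quad(s,t\in\mathbb R). \tag{2}$$

Decreasing sequences in $(A,\preceq_H)$ need not have lower bounds, so we work with slightly enlarged sections. For $p=(x,y)\in A$ and $r>0$ let

$$S(p,r):=\{(x',y')\in A\mid y-y'\in C_{d(x,x')-r'}\text{ for some }r'\in[0,r)\}.$$

The definition and (2) give the following.

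- **(S1)** All $(x',y')\in S(p,r)$ satisfy $y'\le y$. The set $S(p,r)$ contains every $q\in A$ with $q\preceq_Hp$, and every $(x',y')\in A$ with $y'\le y$ and $d(x,x')<r$.
- **(S2)** If $q\in S(p,r)$, then $S(q,s)\subset S(p,r+s)$ for all $s>0$, and $S(q,s)\subset S(p,r)$ for all small $s>0$.

**Lemma 1.** *Let $\Gamma$ be level-closed. Suppose that (a) $\operatorname{Im}\Gamma$ is quasi bounded, or (b) every decreasing sequence in $\operatorname{Im}\Gamma$ converges in $Y$. Then each section $S(p,r)$ contains a decreasing sequence of sections $S_n=S(p_n,r_n)$, $p_n=(x_n,y_n)$, such that, for some $\bar x\in X$:*

*(i) $\operatorname{diam}\Pr_XS_n\to0$, and in case (b) also $\operatorname{diam}\Pr_YS_n\to0$;*

*(ii) $(y_n)$ is decreasing and $\bar x\in L(y_n)$ for all $n$;*

*(iii) for each $n$ and all large $m$, if $y\in\Gamma(\bar x)$ and $y\le y_m$, then $(\bar x,y)\in S_n$.*

*Proof.* Let $D((x,y),(x',y'))$ be $d(x,x')$ in case (a), and $\max\{d(x,x'),\|y-y'\|\}$ in case (b). We claim that for $\delta>0$ every section contains a section $S(q,s)$ on which $D(q,\cdot)\le\delta$.

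If not, (S2) yields nested sections $S(q_n,s_n)$, with $q_n=(u_n,z_n)$ and $s_n\le\delta/2$, such that $D(q_n,q_{n+1})>\delta$. The sequence $(z_n)$ is decreasing, and $z_n-z_{n+1}\in C_{\delta/2}$ whenever $d(u_n,u_{n+1})>\delta$.

In case (b) this is impossible, since $z_n-z_{n+1}\to0\notin\operatorname{cl}C_{\delta/2}$. In case (a) we get $z_1-z_{n+1}\in C_{n\delta/2}$. Choosing a bounded sequence with $b_n\le z_{n+1}$, we obtain $2(z_1-b_n)/(n\delta)\in H+K$, which contradicts $0\notin\operatorname{cl}(H+K)$. The claim follows.

Now choose $S_1\subset S(p,r)$ and $S_{n+1}\subset S(p_n,r_n/2)$ with $D(p_n,\cdot)\le1/n$ on $S_n$. Then (i) holds, and $(x_n)$ converges to some $\bar x$. For $m>n$ we have $y_m\le y_n$, so $x_m\in L(y_n)$, and (ii) follows from (A1).

Finally, let $m>n$ and $d(x_m,\bar x)<r_n/2$. If $y\in\Gamma(\bar x)$ and $y\le y_m$, then (S1) and (S2) give $(\bar x,y)\in S(p_m,r_n/2)\subset S_n$. □

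**Lemma 2.** *If (A3) holds and every section $S(p,r)$ contains an Ekeland point, then the relaxed principle holds.*

*Proof.* Let $p_0=(x_0,y_0)\in A$ and $\theta\in(0,1)$. If all points of $A$ preceding $p_0$ have first coordinate $x_0$, take $\bar p=(x_0,\bar y)$ with $\bar y\in\operatorname{Min}\Gamma(x_0)$ and $\bar y\le y_0$.

Otherwise choose $p_1=(x_1,y_1)\in A$ with $p_1\preceq_Hp_0$ and $d_1:=d(x_0,x_1)>0$. Let $(\bar x,\bar y)\in S(p_1,(1-\theta)d_1)$ be an Ekeland point. By (2),

$$y_0-\bar y\in C_{d_1}+C_{d(x_1,\bar x)-(1-\theta)d_1}\subset C_{\theta d_1+d(x_1,\bar x)}\subset C_{\theta d(x_0,\bar x)}.\qquad\square$$

**Theorem 3.** *Let $\Gamma$ be level-closed with closed values, and suppose that every decreasing sequence in $\operatorname{Im}\Gamma$ converges in $Y$. Then the relaxed principle holds for every perturbation set $H$.*

*Proof.* Apply Lemma 1 (b) to a section $S(p,r)$, and let $\bar y:=\lim y_n$. By (ii) there are $v_m\in\Gamma(\bar x)$ with $v_m\le y_m$. By (iii) and (i), $v_m-y_m\to0$. Hence $v_m\to\bar y$, and so $\bar p:=(\bar x,\bar y)\in A$.

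Since $\bar y\le y_m$ for all $m$, (iii) gives $\bar p\in S_n$ for all $n$. By (S1) and (S2), every $q\in A$ with $q\preceq_H\bar p$ also lies in all the $S_n$. Hence $q=\bar p$ by (i), and every section contains an Ekeland point.

Applied to the restriction of $\Gamma$ to a single point, this proves (A3). Lemma 2 completes the proof. □

**Remark 1.** Shrinking sections are a classical tool (see [4] and [13, Th. 4]). So is the convergence of monotone sequences (see [3], [11] and [13, Rem. 2]). In Theorem 3, however, neither $A$ nor $\Gamma(x)+K$ needs to be closed, and $\preceq_H$-decreasing sequences may have no lower bound.

The set $H$ may be unbounded and need not be cs-complete. The price is the factor $\theta$; losses of this kind also occur in [9] and [12]. Theorem 8 shows that here it cannot be avoided. The usual localization survives: if $\operatorname{Im}\Gamma$ misses $y_0-\varepsilon H-K$, then $d(x_0,\bar x)<\varepsilon/\theta$.

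The next result requires nothing more of the cone, and no closedness of the values.

**Theorem 4.** *If $X$ is scattered and $\Gamma$ satisfies (A1)–(A3), then the relaxed principle holds for every perturbation set $H$.*

*Proof.* By Lemma 2 it suffices to rule out a section $S(p,r)$ without Ekeland points. Suppose that there is one.

Let $Z$ consist of those $x\in X$ such that, for every $\delta>0$, some section $S((x,y),s)\subset S(p,r)$ projects into the ball $B(x,\delta)$. By Lemma 1 (a) and (S2), the projection on $X$ of any section contained in $S(p,r)$ meets $Z$. In particular $Z\ne\emptyset$.

Take $x\in Z$, $\delta>0$ and a corresponding section $S((x,y),s)$. Choose $y_1\in\operatorname{Min}\Gamma(x)$ with $y_1\le y$. The point $(x,y_1)$ lies in this section, so it is preceded by some other point $q=(x',y')\in A$.

Minimality of $y_1$ gives $x'\ne x$. Thus $y'\le y_1$ and $y'\ne y_1$, and minimality gives $x\notin L(y')$.

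Choose $s'$ with $S(q,s')\subset S((x,y),s)$. The projection of $S(q,s')$ contains a point of $Z$. This point lies in $B(x,\delta)\cap L(y')$, and so differs from $x$. Hence $Z$ has no isolated point, a contradiction. □

## 3 Minimal points for set-valued metrics

Following [13], let $F:X\times X\rightrightarrows K$ satisfy, for all points of $X$,

- **(F1)** $0\in F(x,x)$;
- **(F2)** $F(x_1,x_2)+F(x_2,x_3)\subset F(x_1,x_3)+K$.

Write $(x',y')\preceq_F(x,y)$ if $y\in y'+F(x',x)+K$. This relation is a preorder. We also assume:

- **(F3′)** $0\notin\operatorname{cl}\bigcup_{d(x,x')\ge\delta}(F(x,x')+K)$ for every $\delta>0$;
- **(F4′)** $\bigcap_n(F(x_n,u)+K)\subset F(x,u)+K$ whenever $u\in X$ and $x_n\to x$.

Condition (F3′) is weaker than (F3) of [13], where the separation must be given by one functional of the dual cone. Condition (F4′) is taken from [13, Rem. 3].

**Theorem 5.** *Let $Y$ be complete, let $K$ satisfy (R), and let $F$ satisfy (F1), (F2), (F3′) and (F4′). Let $\Gamma$ satisfy (A1) and (A2) and have closed values. Then for every $(x_0,y_0)\in A=\operatorname{gph}\Gamma$ and $\varepsilon>0$ there exist $e\in K$ with $\|e\|<\varepsilon$ and $\bar p\in A$ such that*

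$$\bar p\preceq_F(x_0,y_0+e),\qquad [\,q\in A,\ q\preceq_F\bar p\,]\Rightarrow q=\bar p.$$

*Proof.* Let $D$ be the maximum metric on $X\times Y$. For $p=(x,y)\in A$ put

$$T(p,r):=\{q\in A\mid q\preceq_F(x,y+e)\text{ for some }e\in K,\ \|e\|<r\}.$$

Start from $p_0=(x_0,y_0)$ and $r_0=\varepsilon$. Given $p_n=(x_n,y_n)$ and $r_n$, let $T_n:=T(p_n,r_n)$ and $\mu_n:=\min\{1,\sup_{q\in T_n}D(p_n,q)\}$. Choose $p_{n+1}\in T_n$ with $D(p_n,p_{n+1})\ge\mu_n/2$. Let $e_n$ be a corresponding element of $K$, and put $r_{n+1}:=(r_n-\|e_n\|)/2$.

Then $r_n\to0$ and $\sum_{m\ge n}\|e_m\|\le r_n-r_{n+1}$. So $t_n:=\sum_{m\ge n}e_m$ belongs to $K$, and $\|t_n\|<r_n$. With $z_n:=y_n+t_n$, the sequence $(x_n,z_n)$ is $\preceq_F$-decreasing, that is,

$$z_n-z_m\in F(x_m,x_n)+K\qquad(m\ge n). \tag{3}$$

By (R), $(z_n)$ converges to some $\bar y$, and hence $y_n\to\bar y$. By (3) and (F3′), $(x_n)$ is Cauchy; let $\bar x$ be its limit. Consequently $\mu_n\to0$. Since $\bar y\le z_m$, (3) and (F4′) give

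$$z_n-\bar y\in F(\bar x,x_n)+K. \tag{4}$$

For $j\ge m$ we have $x_j\in L(z_m)$. Hence there is $v_m\in\Gamma(\bar x)$ with $v_m\le z_m$. By (4),

$$(\bar x,v_m)\preceq_F\big(x_n,\ y_n+t_n+(z_m-\bar y)\big).$$

For fixed $n$ and large $m$ we have $\|t_n+z_m-\bar y\|<r_n$, so $(\bar x,v_m)\in T_n$. Therefore $v_m\to\bar y$, and $\bar p:=(\bar x,\bar y)\in A$.

By (4), $\bar p\preceq_F(x_n,y_n+t_n)$ for all $n$. Every $q\in A$ preceding $\bar p$ thus lies in all the $T_n$, and so equals $\bar p$. Take $e:=t_0$. □

**Remark 2.** Let $Y=L^0[0,1]$, let $X\subset Y$ be closed with $d(x,x')=\int_0^1\min\{1,|x-x'|\}$, and let $F(x,x')=\{\lambda|x-x'|\}$ with $\lambda>0$. The assumptions on $Y$, $K$ and $F$ hold, although $Y^*=\{0\}$. Theorem 1 of [13] needs a nonzero functional, and Theorem 4 of [13] concerns only perturbations of the form $d(x,x')H$.

## 4 Multifunctions without Ekeland points

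The next theorem is the main construction of the paper.

**Theorem 6.** *Suppose that $X$ is not scattered, and let $k\in K\setminus\{0\}$.*

*(a) If $K$ is not a half-line, there is a multifunction $\Gamma$ with nonempty compact domain, satisfying (A1)–(A3), such that*

$$\forall(x,y)\in\operatorname{gph}\Gamma\ \ \exists(x',y')\in\operatorname{gph}\Gamma:\quad x'\ne x,\quad y'+d(x,x')k\le y. \tag{5}$$

*Its image is a bounded subset of a plane.*

*(b) If (R) fails, there is a multifunction $\Gamma$ with nonempty compact domain and closed graph, satisfying (A1)–(A4) and (5).*

We place the values near a parabola, whose convexity will give level-closedness. A divergent sequence then pushes them apart. A small correction prevents later points from dominating earlier ones.

*Proof.* In case (a) put $s_n:=0$. In case (b) let $(s_n)$ be a quasi bounded decreasing sequence without cluster points. In both cases $K$ is not a half-line.

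*Step 1: the domain.* Let $\Delta\subset[0,1]$ be the ternary Cantor set. Put $\rho(a,a):=0$, and $\rho(a,a'):=\frac12 9^{-n}$ if the digits of $a$ and $a'$ first differ at place $n$. Then $\rho$ is an ultrametric defining the topology of $\Delta$, and

$$\rho(a,a')\le\tfrac12(a-a')^2. \tag{6}$$

Take a nonempty subset of $X$ without isolated points. Build a dyadic scheme of closed balls centred in it, each ball containing two disjoint balls of the next generation, with diameters at most $\frac14 9^{-n-1}$ in generation $n\ge0$. Since $X$ is complete, this identifies $\Delta$ with a compact subset of $X$ on which

$$d\le\rho/2. \tag{7}$$

Let $(a_i)_{i\ge1}$ enumerate, without repetition, the points of $\Delta$ whose digits are eventually $2$. They are dense in $\Delta$, and each is a limit of smaller points of $\Delta$.

*Step 2: the plane.* Take $v\in K\setminus\mathbb Rk$ and subtract from it the largest multiple of $k$ that keeps it in $K$. Then $v-ck\notin K$ for $c>0$. Since $v\notin-K$ and $K$ is closed, we can rescale $v$ so that also $v-ck\notin-K$ for $0\le c\le4$.

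Identify $\alpha v+\beta k\in P:=\operatorname{span}\{v,k\}$ with $(\alpha,\beta)$. Then

$$\mathbb R^2_+\subset K\cap P\subset\{(\alpha,\beta)\mid\beta\ge0,\ \beta+4\alpha\ge0\}.$$

For $a\in[0,1]$ set

$$\gamma(a):=(a,\,a^2-3a),\qquad \ell_a(\alpha,\beta):=\beta+(3-2a)\alpha.$$

The linear form $\ell_a$ is positive on $(K\cap P)\setminus\{0\}$, it satisfies $|\ell_a(u)|\le4\|u\|_\infty$, and

$$\ell_a(\gamma(a')-\gamma(a))=(a'-a)^2. \tag{8}$$

*Step 3: the corrections.* Put

$$Z_n:=\{u\in P\mid u\le s_n-s_m\text{ for some }m>n\}.$$

These sets are convex, contain $0$, and decrease with $n$.

A compact segment $J\subset P$ disjoint from $-K$ is disjoint from $Z_n$ for large $n$. Otherwise there are $m_1<m_2<\cdots$ and $u_l\in J$ with $u_l\le s_{m_l}-s_{m_{l+1}}$. Summing gives $s_{m_{N+1}}+N\bar u_N\le s_{m_1}$, where $\bar u_N\in J$ is the average of $u_1,\dots,u_N$. By (1), a cluster point of $(\bar u_N)$ lies in $-K$, a contradiction.

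For $\varepsilon>0$, the set $\{u\in P\mid\|u\|_\infty=\varepsilon,\ \ell_a(u)\ge0\}$ is a finite union of such segments. For large $n$, the convex set $Z_n\cap\{\ell_a\ge0\}$, which contains $0$, therefore lies in $\{\|u\|_\infty<\varepsilon\}$. For those $n$, the form $\ell_a$ attains its maximum on $\operatorname{cl}Z_n$ at a point of norm at most $\varepsilon$.

Choose positive numbers $\varepsilon_j\to0$ with $8\varepsilon_j<(a_j-a_i)^2$ for all $i<j$. Then choose $n_1<n_2<\cdots$ and $\zeta_i\in\operatorname{cl}Z_{n_i}$ such that

$$\|\zeta_i\|_\infty\le\varepsilon_i,\qquad \ell_{a_i}(\zeta_i)=\sup\ell_{a_i}(Z_{n_i}). \tag{9}$$

Define $w_i:=\gamma(a_i)-\zeta_i+s_{n_i}$ and

$$\Gamma(x):=\{w_i+\rho(x,a_i)k\mid i\ge1,\ \rho(x,a_i)\ge1/i\}\qquad(x\in\Delta),$$

with $\Gamma(x):=\emptyset$ elsewhere. Then $\operatorname{dom}\Gamma=\Delta$ and (A2) holds. In case (a), $\operatorname{Im}\Gamma$ is a bounded subset of $P$.

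In case (b), a value with index $i$ differs from $s_{n_i}$ by an element of a fixed compact set. So a convergent sequence of values involves only finitely many indices. It follows that $\operatorname{gph}\Gamma$ is closed and that every subset of $\Gamma(x)$ is closed. This gives (A4).

*Step 4: domination.* Suppose that $j>i$ and $w_j+\rho(x,a_j)k\le w_i+\rho(x,a_i)k$. Then

$$\gamma(a_j)-\gamma(a_i)+\zeta_i-\zeta_j+\big(\rho(x,a_j)-\rho(x,a_i)\big)k\in Z_{n_i}.$$

Applying $\ell_{a_i}$ and using (8), (9) and (6), we get

$$(a_j-a_i)^2\le4\varepsilon_j+\rho(a_i,a_j)<(a_j-a_i)^2,$$

which is absurd. So only finitely many points of $\Gamma(x)$ lie below any given one, and (A3) follows.

*Step 5: a test for level sets.* For $b\in Y$ let

$$W(b):=\operatorname{cl}\{u\in P\mid u+s_n\le b\text{ for some }n\}.$$

This set is convex because $(s_n)$ decreases. We prove, for $t\in\mathbb R$ and $x\in\Delta$, that

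$$w_i+tk\le b\ \Longrightarrow\ \gamma(a_i)+tk\in W(b), \tag{10}$$

$$\gamma(a_i)+tk\in W(b),\quad t>\rho(x,a_i)\ \Longrightarrow\ x\in L(b). \tag{11}$$

For (10), let $u\in Z_{n_i}$, say $u\le s_{n_i}-s_m$. Then

$$\gamma(a_i)+tk+(u-\zeta_i)+s_m\le w_i+tk\le b.$$

Now let $u\to\zeta_i$.

For (11), choose $a'\in\Delta\setminus\{x\}$ with $a'<a_i$. Take it so close to $a_i$ that both coordinates of $u':=\gamma(a')+\rho(x,a')k$ are strictly smaller than those of $\gamma(a_i)+tk$. Then there are $u\in P$ and $n$ with $u+s_n\le b$ and $u-u'\in\operatorname{int}\mathbb R^2_+$.

Let $j\to\infty$ along indices for which $a_j\to a'$. Eventually $n_j\ge n$, $\rho(x,a_j)\ge1/j$ and $\gamma(a_j)-\zeta_j+\rho(x,a_j)k\le u$. For such $j$, the point $w_j+\rho(x,a_j)k$ belongs to $\Gamma(x)$ and lies below $b$.

*Step 6: level-closedness.* Let $x_l\in L(b)$ and $x_l\to x$. Choose indices $i_l$ with $\rho(x_l,a_{i_l})\ge1/i_l$ and $w_{i_l}+\rho(x_l,a_{i_l})k\le b$. If one index occurs infinitely often, passing to the limit gives $x\in L(b)$.

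Otherwise we may assume that $(a_{i_l})$ is strictly monotone, with limit $a\in\Delta$. Put $\tau:=\rho(x,a)$. For large $l$ we have $\rho(x_l,a_{i_l})\ge\tau$. This is trivial if $a=x$, and it holds with equality if $a\ne x$, because $\rho$ is an ultrametric.

Discard finitely many terms. By (10), $\gamma(a_{i_l})+\tau k\in W(b)$ for all $l$, and hence $\gamma(a)+\tau k\in W(b)$.

Put $a'':=a_{i_1}$, and choose $a':=a_{i_l}$ with $|a'-a|\le|a''-a'|$. The point $a'$ lies strictly between $a$ and $a''$. Taking the point with abscissa $a'$ on the chord from $\gamma(a)+\tau k$ to $\gamma(a'')+\tau k$, we obtain

$$\gamma(a')+tk\in W(b),\qquad t:=\tau+|a'-a|\,|a''-a'|.$$

By (6),

$$t\ge\tau+(a'-a)^2>\tau+\rho(a,a')\ge\rho(x,a').$$

Now (11) gives $x\in L(b)$, which proves (A1).

*Step 7: property (5).* Let $y=w_i+\rho(x,a_i)k\in\Gamma(x)$, so that $x\ne a_i$. By (7),

$$b:=y-d(x,a_i)k=w_i+tk\quad\text{with }t>0=\rho(a_i,a_i).$$

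By (10) and (11), $a_i\in L(b)$. This is (5) with $x'=a_i$. □

## 5 Ekeland's variational principles of Bao–Mordukhovich's type

**Theorem 7.** *Let $H$ be any perturbation set.*

*(i) The relaxed principle holds for all $\Gamma:X\rightrightarrows Y$ satisfying (A1)–(A4) if and only if $X$ is scattered or $K$ satisfies (R).*

*(ii) It holds for all $\Gamma:X\rightrightarrows Y$ satisfying (A1)–(A3) if and only if $X$ is scattered or $K$ is a half-line.*

*In each case, if the condition fails, some multifunction of the class has nonempty graph and no Ekeland point.*

*Proof.* Necessity and the last assertion follow from Theorem 6 with $k\in H$. For scattered $X$, sufficiency is Theorem 4.

Assume (R) and (A1)–(A4). By (A3), the multifunction $\operatorname{Min}\Gamma(\cdot)$ has the same level sets as $\Gamma$, and its Ekeland points are Ekeland points of $\Gamma$. Replace $y_0$ by a point of $\operatorname{Min}\Gamma(x_0)$ below it, and apply Theorem 3 to $\operatorname{Min}\Gamma(\cdot)$.

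Finally, let $K=\mathbb R_+k$ and assume (A1)–(A3). Again we may take $y_0\in\operatorname{Min}\Gamma(x_0)$. Each set $\Gamma_1(x):=\operatorname{Min}\Gamma(x)\cap(y_0-K)$ has at most one point. The level set of $\Gamma_1$ at $b$ is $L(\min\{b,y_0\})$ if $b\in y_0+\mathbb Rk$, and is empty otherwise. So Theorem 3 applies to $\Gamma_1$. By (A3), its Ekeland points are Ekeland points of $\Gamma$. □

For the exact principle we use the following case of [13, Th. 4]. Let $H=\{k\}$ with $k\in K\setminus\{0\}$, and let $A\subset X\times Y$ have quasi bounded projection on $Y$. Assume:

- **(H2)** if $(x_n,y_n)\in A$, $x_n\to x$ and $(y_n)$ decreases, then some $(x,y)\in A$ satisfies $y\le y_n$ for all $n$.

Then each point of $A$ is preceded by some $(\bar x,\bar y)\in A$ all of whose predecessors in $A$ have first coordinate $\bar x$.

**Theorem 8.** *Let $H=\{k\}$ with $k\in K\setminus\{0\}$. The following are equivalent:*

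*(i) the exact principle holds for every complete metric space $X$ and every $\Gamma$ satisfying (A1)–(A4);*

*(ii) it holds for $X=[0,1]$ and every $\Gamma$ satisfying (A1)–(A4);*

*(iii) $K$ satisfies (C).*

*Proof.* The implication (i)⇒(ii) is trivial.

(iii)⇒(i). We check (H2) for $\operatorname{gph}\Gamma$. By (A1) and (A3) there are $v_n\in\operatorname{Min}\Gamma(x)$ with $v_n\le y_n\le y_1$. By (C) and (A4), $(v_n)$ has a cluster point in $\Gamma(x)$, and this point lies below all the $y_n$. Apply the quoted result, and replace $\bar y$ by a minimal point of $\Gamma(\bar x)$ below it.

(ii)⇒(iii). By Theorem 7, (R) holds. Suppose that a quasi bounded sequence $(u_n)\subset-K$ has no cluster point. By (1), the numbers

$$\sigma_n:=\max\{t\ge0\mid u_n+tk\le0\}$$

are well defined and bounded. So $v_n:=u_n+(\sigma_n+1/n)k$ is a quasi bounded sequence without cluster points, and

$$v_n\le k/n,\qquad v_n\not\le0. \tag{12}$$

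By (R), $(v_n)$ has no decreasing subsequence. It has no increasing subsequence either, since by (12) its first term would be $\le0$. By Ramsey's theorem, some subsequence consists of pairwise incomparable points. The set $M$ of its terms is closed, and $\operatorname{Min}M=M$. Define

$$\Gamma(0):=M,\qquad \Gamma(x):=\{xk\}\quad(0<x\le1).$$

Conditions (A2)–(A4) are clear. If $L(b)$ meets $(0,1]$, it does so in an interval $(0,t]$, and then $0\in L(b)$ by (12). So (A1) holds.

By (12), the points of $\operatorname{gph}\Gamma$ preceding $(1,k)$ are exactly the points $(x,xk)$ with $0<x\le1$. None of them is an Ekeland point, contrary to (ii). □

For normed $Y$, condition (C) means that $\{y\in K\mid\|y\|\le1\}$ is compact. One implication is immediate. Conversely, if this set is compact, normalization and (1) show that quasi bounded sequences in $-K$ are bounded.

**Corollary 9.** *Let $Y$ be a Banach lattice with positive cone $K$, let $H=\{k\}$ with $k\in K\setminus\{0\}$, and consider all multifunctions on $[0,1]$ satisfying (A1)–(A4). The exact principle holds for all of them if and only if $\dim Y<\infty$. The relaxed principle holds for all of them if and only if $Y$ has no subspace isomorphic to $c_0$.*

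*Proof.* The unit ball lies in the difference of two copies of its positive part, so (C) means $\dim Y<\infty$. A quasi bounded decreasing sequence is norm bounded, so (R) says that $Y$ is a KB-space. This is equivalent to the absence of $c_0$; see [10, §2.4]. □

**Remark 3.** As reported in [13], Theorem 1 of [1] amounts to the exact principle for $H=\{k\}$ without compactness of the minimal sets. That assertion is false even when these sets are closed. In $\ell^2$, take $k=e_1$ and $M=\{e_1/n-e_n\mid n\ge2\}$ in the proof of Theorem 8.

By Theorem 6, in $c_0$ even the existence of an Ekeland point fails. Without closedness of the minimal sets it fails already in $\mathbb R^2$. The later result [2, Th. 3.5], which assumes limiting monotonicity, is not affected.

The same examples, with $F(x,x')=\{d(x,x')k\}$, show that neither (R) nor the error $e$ can be removed from Theorem 5.

## 6 Weierstrass type results

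The same alternative governs the existence of Pareto minimizers on compact domains, where no perturbation is present.

**Theorem 10.** *For a compact metric space $X$ the following are equivalent:*

*(i) $\operatorname{Im}\Gamma\subset\operatorname{Min}(\operatorname{Im}\Gamma)+K$ for every $\Gamma$ satisfying (A1)–(A4);*

*(ii) $\operatorname{Min}(\operatorname{Im}\Gamma)\ne\emptyset$ for every such $\Gamma$ with nonempty closed graph;*

*(iii) $X$ is countable or $K$ satisfies (R).*

*Proof.* Clearly (i) implies (ii). An uncountable compact metric space is not scattered, so (ii) implies (iii) by Theorem 6 (b).

Assume (iii). Fix $y_0\in\operatorname{Im}\Gamma$ and write $I(y):=\operatorname{Im}\Gamma\cap(y-K)$.

Suppose first that (R) holds. For $y\in\operatorname{Im}\Gamma$ and $\delta>0$, some $y'\in I(y)$ satisfies $\|y''-y'\|\le\delta$ for all $y''\in I(y')$; otherwise there would be a divergent decreasing sequence in $\operatorname{Im}\Gamma$. So $I(y_0)$ contains a decreasing sequence $y_n\to\bar y$ with $\operatorname{diam}I(y_n)\to0$.

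By compactness there is $\bar x\in\bigcap_nL(y_n)$. Points $v_n\in\operatorname{Min}\Gamma(\bar x)$ with $v_n\le y_n$ converge to $\bar y$, so $\bar y\in\Gamma(\bar x)$ by (A4). Moreover $I(\bar y)\subset\bigcap_nI(y_n)=\{\bar y\}$, so $\bar y$ is minimal.

Suppose now that $X$ is countable. To each nonempty closed $L\subset X$ assign the pair $(\alpha,m)$, where $L^{(\alpha)}$ is its last nonempty Cantor–Bendixson derivative and $m$ is the finite cardinality of $L^{(\alpha)}$. Choose $y\in I(y_0)$ for which the pair of $L(y)$ is lexicographically least.

Take $x\in L(y)^{(\alpha)}$ and $\bar y\in\operatorname{Min}\Gamma(x)$ with $\bar y\le y$. If $y'\in I(\bar y)\setminus\{\bar y\}$, then $L(y')$ is a nonempty closed subset of $L(y)\setminus\{x\}$, and so has a smaller pair. This is impossible, so $\bar y$ is minimal in $\operatorname{Im}\Gamma$. □

## References

[1] T. Q. Bao, B. S. Mordukhovich, *Variational principles for set-valued mappings with applications to multiobjective optimization*, Control Cybernet. 36 (2007), 531–562.

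[2] T. Q. Bao, B. S. Mordukhovich, *Relative Pareto minimizers for multiobjective problems: existence and optimality conditions*, Math. Program. 122 (2010), 301–347.

[3] J. M. Borwein, *On the existence of Pareto efficient points*, Math. Oper. Res. 8 (1983), 64–73.

[4] S. Dancs, M. Hegedüs, P. Medvegyev, *A general ordering and fixed-point principle in complete metric space*, Acta Sci. Math. (Szeged) 46 (1983), 381–388.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), 324–353.

[6] A. Göpfert, C. Tammer, C. Zălinescu, *On the vectorial Ekeland's variational principle and minimal points in product spaces*, Nonlinear Anal. 39 (2000), 909–922.

[7] T. X. D. Ha, *Some variants of the Ekeland variational principle for a set-valued map*, J. Optim. Theory Appl. 124 (2005), 187–206.

[8] A. H. Hamel, C. Zălinescu, *Minimal element theorems revisited*, arXiv:1805.12193.

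[9] C. G. Liu, K. F. Ng, *Ekeland's variational principle for set-valued functions*, SIAM J. Optim. 21 (2011), 41–56.

[10] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

[11] A. B. Németh, *A nonconvex vector minimization problem*, Nonlinear Anal. 10 (1986), 669–678.

[12] J.-H. Qiu, *A pre-order principle and set-valued Ekeland variational principle*, J. Math. Anal. Appl. 419 (2014), 904–937.

[13] C. Tammer, C. Zălinescu, *Vector variational principles for set-valued functions*, Optimization 60 (2011), 839–857. Numbering follows Report No. 16 (2009), Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg.
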